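# Identifying Bounded Fan-in Digital Systems from Disable-Only Trials and Counterexamples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based diagnosis (MBD) cannot start until the system has been described. Sadov *et al.* proposed to obtain a description by trials: disable some components, attempt an action, and observe whether it succeeds. Their model lists the minimal sets of components that activate the action, and this list can be exponentially long. We prove that trials and counterexamples identify, in polynomial time, every deterministic synchronous system with binary signals and bounded fan-in, provided that any set of components can be disabled at each step. The wiring is unknown and only one output bit is observed. Negation, shared subsystems and feedback through memory are allowed. The learned model predicts the outcome for every input sequence and every pattern of disabled components. Earlier algorithms of this generality must force internal signals to both values. Without counterexamples, our algorithm gives a model of arbitrarily small error under any samplable distribution. For monotone memoryless systems with $n$ components and bounded fan-in, $O(n^2\log^2 n)$ trials and counterexamples suffice. Finally, if one-way functions exist, the main result fails when signals take three values, when a component can be disabled only for a whole trial, or when at most $n^{1-\varepsilon}$ components can be disabled at once.

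## 1 INTRODUCTION

A robot that kicks a ball relies on more than its leg. The servos need a controller, the controller needs a position estimate, the estimate may come from either of two sensors, and an interlock may block the motion altogether. MBD uses a description of such dependencies to explain a failed kick (de Kleer and Williams, 1987). Often nobody has this description.

Sadov *et al.* (2010) suggested learning a substitute for it. They switch components off, attempt the action, and collect the minimal sets of components with which it succeeds. The approach has three limitations. Enabling a component must never hurt, which excludes the interlock. Their polynomial-time algorithm needs the number of minimal sets to be constant. Finally, the trials may disable much of the system at once. The second limitation is serious even for simple designs: $p$ joints, each served by either of two sensors, give $2^p$ minimal sets.

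This leaves a basic question. Can such trials produce a model sufficient for diagnosis, at a cost polynomial in the size of the system?

There is reason for doubt. Learning a circuit from its inputs and outputs is cryptographically hard. The known remedy is to force internal signals to chosen values, both 0 and 1 (Angluin *et al.*, 2009). A trial cannot do this. A disabled component is silent, but an enabled component may or may not be active, and the experimenter does not see which.

In this paper we answer the question for deterministic synchronous systems with binary signals and bounded fan-in, in which any components can be disabled at each step. Our main algorithm uses trials and *counterexamples*, which are cases that the current model predicts wrongly. It runs in polynomial time and returns a model that is correct for all inputs, all patterns of disabled components and all time horizons (Theorem 1). It assumes neither monotonicity nor a bound on the number of minimal sets.

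Suppose that faulty components behave as disabled ones, and that the distribution of faults and inputs can be sampled. Then the counterexamples can be dropped. Trials alone give a model whose most probable diagnoses are almost as accurate as those of the true description (Section 4.3).

For monotone memoryless systems of fixed fan-in $k$ we obtain more. With counterexamples, the total cost drops to $O(n^2\log^2 n)$. If the depth is $D$, trials with at most $(k-1)D+1$ disabled components determine the entire behavior.

We close with lower bounds. Exact identification needs counterexamples. If one-way functions exist, the main theorem also needs binary signals, step-by-step control and the freedom to disable many components at once.

## 2 RELATED WORK

The problem of Sadov *et al.* (2010) is that of learning a monotone Boolean function by membership queries. Without structural assumptions, every minimal true set and every maximal false set must be tried, and about $n$ trials per set suffice (Gainanov, 1984; Kurz, 2014). Trials alone identify some special structures efficiently, including monotone read-once formulas (Angluin *et al.*, 1993) and undirected switch networks (Raghavan and Schach, 1990). We allow arbitrary wiring. Automata learning (Angluin, 1987) handles memory, but its cost grows with the number of states, which here can be exponential in $n$. Within MBD, Rozenfeld *et al.* (2022) reconstruct circuit models by active learning from inputs and outputs.

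The closest work is that on *value injection* by Angluin *et al.* (2009). They learn bounded fan-in circuits in polynomial time from experiments and counterexamples, and they also treat a synchronous model with cycles. Their experiments set any wires to any values, so the inputs of a gate can be made known by fixing them. Our trials are the special case in which only 0 may be injected. To our knowledge, no polynomial-time algorithm was known for general bounded fan-in circuits in this case. We follow their work in using injected values to locate the error behind a counterexample. Theorem 4 adapts their test paths; see also Angluin *et al.* (2008).

A related idea in hardware security is the safe-error attack, which learns an internal value from whether a fault changes the output (Yen and Joye, 2000). Ishai *et al.* (2006) protect circuits against resets of wires by making them erase their secrets. There is no conflict with our result, since each of our trials restarts the system.

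We also use several tools from learning theory. The closure algorithm and the use of priority levels come from Helmbold *et al.* (1990) and Rivest (1987). Section 5.1 uses the multiplicative updates of Littlestone (1988), and trades one kind of mistake against the other as in Helmbold *et al.* (2000).

## 3 MODEL IDENTIFICATION

A system has a set $C$ of $n$ components and $r$ external input bits, which encode the requested action and the environment. At each step a component is *active* (signal 1) or *inactive* (signal 0). We identify subsets of $C$ with their characteristic vectors.

**Definition 1** (system). *Each $c\in C$ has a* behavior $g_c(x,V',V)\in\{0,1\}$. *Here $x$ is the current input, $V'$ is the set of components active at the previous step, and $V$ is the set active now. There is a* depth *function $d:C\to\{1,\dots,D\}$ such that $g_c$ depends on $V$ only through components of depth less than $d(c)$. The* fan-in *of $c$ is the number of bits on which $g_c$ depends.*

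Dependencies within a step are thus acyclic, while dependencies across steps are unrestricted. A system is *memoryless* if no behavior depends on $V'$.

**Definition 2** (trial). *A* schedule *is a sequence $\sigma=(x_t,S_t)_{t=1}^T$, where $S_t\subseteq C$ is the set enabled at step $t$. Put $S_0=V_0=\emptyset$. The active sets are given by*

$$V_t=\{c\in S_t:\ g_c(x_t,V_{t-1},V_t)=1\}.\tag{1}$$

*One known component $o$ reports success, and the* outcome *$\Phi(\sigma)$ is 1 if and only if $o\in V_T$. A* trial *chooses $\sigma$ and observes only $\Phi(\sigma)$.*

Equation (1) has a unique solution, by induction on depth. For a memoryless system one step suffices, and these are the trials of Sadov *et al.* The component $o$ may be an outside observer that nothing else reads. Disabling it then just means recording the outcome 0.

**Definition 3** (model identification problem). *Given $C$, $o$, $r$ and a bound $D$ on the depth, find a* model*: an efficiently computable predicate $H$ with $H(\sigma)=\Phi(\sigma)$ for all $\sigma$. The algorithm may perform trials. It may also propose a model, and is then told that the model is correct or given an arbitrary* counterexample *$\sigma$ with $H(\sigma)\ne\Phi(\sigma)$.*

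The behaviors and the function $d$ are unknown, and $D=n$ is always a valid bound. Running time is measured in $n$, $r$ and the length of the longest counterexample.

We ask for the correct behavior because trials do not determine the wiring. For instance, they cannot reveal the order of two relays in series.

**Assumption 1** (degree $k$). *For a known constant $k\ge1$, each set $g_c^{-1}(1)$ is the common zero set of a family of polynomials over $\mathrm{GF}(2)$ of degree at most $k$.*

Every behavior of fan-in at most $k$ qualifies, by the polynomial $1+g_c$. So do $k$-CNF formulas of any length. Already for $k=1$, so do AND, NOR and XOR gates of unbounded fan-in.

For $z=(x,V',V)$, let $\psi(z)$ be the vector of values of all multilinear monomials of degree at most $k$, including the constant 1. Its length is

$$M=\sum_{i=0}^k\binom{2n+r}{i}.$$

Let $\Lambda_c$ be the span over $\mathrm{GF}(2)$ of $\{\psi(z):g_c(z)=1\}$. Each polynomial in Assumption 1 is a linear function of $\psi(z)$ that vanishes on $\Lambda_c$. Therefore

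$$\psi(z)\in\Lambda_c\iff g_c(z)=1.\tag{2}$$

## 4 THE MODEL IDENTIFICATION ALGORITHM

Disabling an inactive component changes nothing. If all inactive components are disabled, the schedule itself displays the hidden state of the system. Our model tries to bring a schedule to this form, and the algorithm uses trials to correct the steps at which it goes wrong.

### 4.1 A Pruning Model

The model keeps a subspace $W_{c,j}\subseteq\mathrm{GF}(2)^M$ for every component $c$ and every *level* $j\in\{1,\dots,D\}$. It records the situations in which $c$ would be known to be active if its depth were $j$.

**Algorithm 1** Prune
(**input**: schedule – $\sigma$; **output**: prediction – $H(\sigma)$)

```
1: U_0 ← ∅
2: for t = 1 to T do
3:     U_t ← S_t
4:     while some pair (c,j) has c ∈ U_t and ψ(x_t,U_{t-1},U_t) ∉ W_{c,j} do
5:         take such a pair with the least j, breaking ties in a fixed order
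6:         record (c, j, z), where z = (x_t, U_{t-1}, U_t)
7:         U_t ← U_t \ {c}
8:     end while
9: end for
10: return 1 if o ∈ U_T, and 0 otherwise
```

A run makes $N\le nT$ removals. Let $\sigma_i$ be the schedule obtained from $\sigma$ by applying the first $i$ removals, each to the enabled set of its own step. In particular $\sigma_0=\sigma$.

### 4.2 Correcting the Model by Binary Search

On a counterexample, Algorithm 2 finds a removal that changed the real outcome. It then enlarges the one subspace responsible for that removal.

**Algorithm 2** Identify
(**input**: $C,o,r,D,k$; **output**: model – $H$)

```
1: W_{c,j} ← {0} for all c and j
2: while the model H of Algorithm 1 has a counterexample σ do
3:     run Algorithm 1 on σ, obtaining σ_0, ..., σ_N
4:     by binary search with trials, find i with Φ(σ_{i-1}) ≠ Φ(σ_i)
5:     let (c, j, z) be the record of removal i
6:     W_{c,j} ← span(W_{c,j} ∪ {ψ(z)})
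7: end while
8: return H
```

The difficulty is that $z$ lists the enabled components, which need not be the active ones. Line 6 can therefore store a false lesson.

For example, take a memoryless system with one input $x$ and two components, where $g_a=x$ and $g_o=\neg a$. Then $d(a)=1$ and $d(o)=2$. Let $x=0$ and enable both components. Removing $o$ changes the outcome, which wrongly suggests that $o$ can be active together with $a$. This lesson may enter $W_{o,1}$. It cannot enter $W_{o,2}$, because the pair $(a,1)$ satisfies line 4 and takes precedence over $(o,2)$.

In general, false lessons never reach the level that equals the true depth. We will prove that the following invariant holds, although the algorithm does not know $d$:

$$W_{c,d(c)}\subseteq\Lambda_c\quad\text{for every }c\in C.\tag{3}$$

We begin with two facts about the real system.

**Lemma 1.** *Fix a schedule and a step $t$.*

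*(a) If $c\in S_t\setminus V_t$, removing $c$ from $S_t$ does not change the outcome.*

*(b) Let $1\le j\le D+1$. Suppose that $V_{t-1}=S_{t-1}$, and that $g_e(x_t,S_{t-1},S_t)=1$ for every $e\in S_t$ with $d(e)<j$. Then $V_t$ and $S_t$ agree on all components of depth less than $j$.*

*Proof.* (a) The original active sets still satisfy (1) after the removal, and the solution is unique.

(b) Use induction on depth. Let $d(e)<j$, and suppose that the two sets agree below depth $d(e)$. If $e\notin S_t$, then $e\notin V_t$. If $e\in S_t$, then
$$g_e(x_t,V_{t-1},V_t)=g_e(x_t,S_{t-1},S_t)=1,$$
so $e\in V_t$. □

The next lemma connects a run of the model to the real system.

**Lemma 2.** *Assume (3), and run Algorithm 1 on any schedule $\sigma$.*

*(a) $\Phi(\sigma_N)=H(\sigma)$.*

*(b) Suppose that removal $i$ has record $(c,j,z)$ with $j=d(c)$, and that $\Phi(\sigma_{i-1})\ne\Phi(\sigma_i)$. Then $g_c(z)=1$.*

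*Proof.* Write $U_t$ for the final value of this variable. When the while loop of step $t$ ends, every $e\in U_t$ satisfies $\psi(x_t,U_{t-1},U_t)\in W_{e,d(e)}$. By (3) and (2), $g_e(x_t,U_{t-1},U_t)=1$. Lemma 1(b) with $j=D+1$, and induction on $t$, give the following statement.

$(*)$ If a schedule has the same inputs as $\sigma$ and its first $t$ enabled sets are $U_1,\dots,U_t$, then its first $t$ active sets are also $U_1,\dots,U_t$.

Applied to $\sigma_N$, this gives $V_T=U_T$ and proves (a).

For (b), suppose that the removal occurs at step $t$. Then $z=(x_t,U_{t-1},U)$, where $U$ is the enabled set of $\sigma_{i-1}$ at step $t$. Consider the real run of $\sigma_{i-1}$. By $(*)$, $V_{t-1}=U_{t-1}$.

Line 5 chose the least possible level. Hence every $e\in U$ with $d(e)<j$ has $\psi(z)\in W_{e,d(e)}$, and so $g_e(z)=1$. By Lemma 1(b), $V_t$ and $U$ agree below depth $j=d(c)$. It follows that
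$$g_c(z)=g_c(x_t,V_{t-1},V_t).$$
Removing $c$ changed the outcome, so $c\in V_t$ by Lemma 1(a). The right-hand side is therefore 1. □

Correctness and complexity now follow.

**Theorem 1.** *Under Assumption 1, Algorithm 2 returns a model that is correct on all schedules of all lengths. It receives at most*
$$nDM=O\big(Dn(n+r)^k\big)$$
*counterexamples. For a counterexample of length $T$ it performs at most $\lceil\log_2(nT)\rceil$ trials. It is deterministic and, for fixed $k$, runs in polynomial time.*

*Proof.* Invariant (3) holds initially. Assume that it holds when a counterexample $\sigma$ arrives. By Lemma 2(a),
$$\Phi(\sigma_0)\ne H(\sigma)=\Phi(\sigma_N).$$
Thus $N\ge1$, and both end values are known. Binary search keeps an interval whose ends have different outcomes. It finds the index of line 4 in at most $\lceil\log_2N\rceil$ trials.

If $j\ne d(c)$, line 6 changes no subspace that appears in (3). If $j=d(c)$, Lemma 2(b) gives $\psi(z)\in\Lambda_c$. In both cases (3) is preserved.

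The vector $\psi(z)$ was outside $W_{c,j}$, since this was the reason for the removal. Every counterexample therefore increases $\sum_{c,j}\dim W_{c,j}$ by one. The sum is at most $nDM$. So the loop ends within this many counterexamples, and it ends only when $H=\Phi$.

A run of Algorithm 1 evaluates line 4 at most $(n+1)T$ times. Each evaluation makes at most $nD$ subspace membership tests in dimension $M$. These tests and the updates take polynomial time by Gaussian elimination. □

### 4.3 Using the Model for Diagnosis

Lines 3–8 of Algorithm 1 compute $U_t$ from $(x_t,S_t,U_{t-1})$ in polynomial time. The model can therefore be written as a synchronous circuit of polynomial size with $n$ registers. This is an ordinary propositional system description. The bits of $S_t$ are its health variables, and its fault mode is "stuck at 0".

An outside source of counterexamples is needed only for exactness. The standard conversion of Angluin (1988) removes it.

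**Corollary 1.** *Let Assumption 1 hold, let $B=nDM$, and let $\mathcal P$ be any distribution on schedules of length at most $T$ that can be sampled efficiently. Using no counterexamples and*
$$O\big(B(\varepsilon^{-1}\log(B/\delta)+\log(nT))\big)$$
*trials, one can find in polynomial time a model $H$ that, with probability at least $1-\delta$, satisfies $\Pr_{\sigma\sim\mathcal P}[H(\sigma)\ne\Phi(\sigma)]\le\varepsilon$.*

*Proof.* Test each proposed model by trials on $\lceil\varepsilon^{-1}\ln((B+1)/\delta)\rceil$ fresh samples. Use any disagreement as a counterexample, and stop if there is none. At most $B+1$ models are proposed. A model with error above $\varepsilon$ passes its test with probability at most $\delta/(B+1)$. □

To apply this, suppose that a set of faulty components is drawn from a known prior and that these components behave as disabled. The system is then observed on $p$ input sequences from a known distribution. Let $\mathcal P$ be the distribution of a uniformly chosen one of these $p$ runs, and learn to error $\varepsilon/(2p)$.

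The model and the system then agree on all $p$ outcomes, except with probability $\varepsilon/2$. So the success probability of any diagnoser differs by at most $\varepsilon/2$ between the two. Hence the most probable diagnosis under the learned model is correct with probability within $\varepsilon$ of the best achievable with the true description. Computing that diagnosis is the usual MBD task, and we make no claim about its running time.

## 5 A RULE-BASED APPROACH FOR MONOTONE SYSTEMS

We now return to the setting of Sadov *et al.*, where enabling a component never hurts and a trial is a single set $X$ of disabled components. We write $X+c$ for $X\cup\{c\}$.

**Definition 4** (cascade system). *A* cascade system of width $k$ *is a set $\mathcal R$ of $m\ge1$ rules $A\to c$, with $A\subseteq C\setminus\{c\}$ and $|A|\le k$. A rule says that $c$ fails when all of $A$ has failed. Let $\overline X$ be the least superset of $X$ closed under the rules. The action fails, written $F(X)=1$, if and only if $o\in\overline X$. The system has* depth $D$ *if some $d:C\to\{1,\dots,D\}$ satisfies $d(a)<d(c)$ for every rule $A\to c$ and every $a\in A$.*

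A memoryless system with monotone behaviors of fan-in $k$ is a cascade system with $m\le2^kn$. Its rules list, for each component, the minimal sets of inputs whose loss makes it inactive. External inputs count here as components without rules. Cascade systems also allow cyclic dependencies and AND gates of unbounded fan-in.

There are $K\le n^{k+1}$ *candidate* rules of width $k$. Call a candidate $A\to c$ *valid* if $F(X+c)=F(X)$ for all $X\supseteq A$. Every rule of $\mathcal R$ is valid.

### 5.1 Fewer Trials

We give each candidate a weight, initially $1/K$. Let $w(c,Y)$ be the total weight of the candidates $A\to c$ with $A\subseteq Y$. On input $X$, the model starts with $Y=X$ and repeatedly adds the first $c\notin Y$ with $w(c,Y)\ge1$. It predicts failure if the final set contains $o$.

**Algorithm 3** Reweight
(**input**: counterexample – $X$)

```
1: run the model on X, obtaining X = Y_0 ⊂ Y_1 ⊂ ... ⊂ Y_N = Y
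2: if o ∉ Y then
3:     double the weight of every candidate A → c with A ⊆ Y and c ∉ Y
4: else
5:     by binary search, find i with F(Y_{i-1}) = 0 and F(Y_i) = 1
6:     let c be the component added at step i
7:     set to 0 the weight of every candidate A → c with A ⊆ Y_{i-1}
8: end if
```

**Theorem 2.** *Applying Algorithm 3 to each counterexample identifies any cascade system of width $k$ with $O(kmn\log n)$ counterexamples and $O(kmn\log^2n)$ trials, in time $n^{O(k)}$. For monotone memoryless systems of fixed fan-in, the total is $O(n^2\log^2n)$.*

*Proof.* In line 5 we have $F(X)=0$, because $X$ is a counterexample, and $F(Y)=1$, because $o\in Y$. The search thus succeeds within $\lceil\log_2n\rceil$ trials. The set $Y_{i-1}$ shows that every candidate in line 7 is invalid. Hence no rule of $\mathcal R$ ever loses weight.

In line 3 we have $o\in\overline X\setminus Y$, so $Y$ is not closed under $\mathcal R$. Some rule $A\to c$ of $\mathcal R$ is therefore doubled. Its weight was at most $w(c,Y)<1$. This can happen at most $\lceil\log_2K\rceil$ times for each rule, so line 3 runs at most $m\lceil\log_2K\rceil$ times.

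The total weight starts at 1. Line 3 adds $\sum_{c\notin Y}w(c,Y)<n$, and line 7 subtracts $w(c,Y_{i-1})\ge1$. So line 7 runs at most $1+nm\lceil\log_2K\rceil$ times. The bounds follow from $K\le n^{k+1}$. □

### 5.2 Fewer Disabled Components

In a shallow system, the trials can stay close to the counterexamples.

**Theorem 3.** *A cascade system of width $k$ and known depth $D$ can be identified in time $n^{O(k)}$ with at most $n^{k+1}$ counterexamples. Each counterexample $X$ causes at most $kD$ trials, each disabling at most $|X|+kD$ components.*

*Proof.* Start with all candidates, and delete only invalid ones. On input $X$, put $Y_0=X$. Obtain $Y_j$ from $Y_{j-1}$ by adding every $c$ that has a surviving candidate $A\to c$ with $A\subseteq Y_{j-1}$. Predict failure if $o\in Y_D$.

All rules of $\mathcal R$ survive, so $\overline X\subseteq Y_D$ by induction on depth. A counterexample must therefore have $F(X)=0$ and $o\in Y_D$.

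Starting from $(X,o,D)$, maintain a triple $(Z,c,j)$ with
$$X\subseteq Z,\qquad F(Z)=0,\qquad F(Z+c)=1,\qquad c\in Y_j.$$
Since $c\notin X$, we have $j\ge1$, and some surviving $A\to c$ has $A\subseteq Y_{j-1}$. Add the members of $A$ to $Z$ one at a time, with a trial after each.

If the action never fails, then $F(Z\cup A)=0$ and $F((Z\cup A)+c)=1$. The candidate is invalid, and we delete it. Otherwise, continue with the last successful set, the member whose addition caused the failure, and $j-1$. Within $D$ rounds, of at most $k$ trials each, a candidate is deleted. □

At a cost exponential in the depth, no counterexamples are needed.

**Theorem 4.** *A cascade system of width $k$ and known depth $D$ can be identified exactly, in time $n^{O(kD)}$, from the trials that disable at most $(k-1)D+1$ components.*

*Proof.* Discard a candidate $A\to c$ if some $Z$ with $|Z|\le(k-1)(D-1)$ satisfies
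$$F(Z+c)=1\quad\text{and}\quad F(Z\cup A)=0.$$
This test uses only the stated trials. By monotonicity, a discarded candidate is invalid. We show that every invalid candidate is discarded.

Suppose that $X\supseteq A$, $F(X)=0$ and $F(X+c)=1$. Enlarge $X$ to a maximal set with $F(X)=0$. Then $X$ is closed under $\mathcal R$, and it contains neither $c$ nor $o$.

Take any $e\notin X$ other than $o$. Maximality gives $F(X+e)=1$, although $o\notin X+e$. So some rule $A'\to e'$ of $\mathcal R$ has $A'\subseteq X+e$ and $e'\notin X+e$. Since $X$ is closed, $e\in A'$, and hence $d(e')>d(e)$.

Starting from $e=c$ and repeating this step, we reach $o$ within $D-1$ steps. Let $Z\subseteq X$ be the union of the sets $A'\setminus\{e\}$ met on the way. Then $|Z|\le(k-1)(D-1)$ and $F(Z+c)=1$. Also $F(Z\cup A)\le F(X)=0$. So the candidate is discarded.

The model closes its input $X$ under the remaining candidates, obtaining a set $Y$, and predicts failure if $o\in Y$. These candidates are valid, so $F(Y)=F(X)$. They include $\mathcal R$, so $F(Y)=1$ exactly when $o\in Y$. □

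## 6 LOWER BOUNDS

This section examines how far the costs and assumptions can be reduced. First, for the class covered by Assumption 1 with $r=n$, the count in Theorem 1 is optimal up to a factor $O(D\log(nT))$.

**Theorem 5.** *Fix $k$, and let $r=n$ and $D=1$. Any deterministic algorithm that identifies all systems of degree $k$ needs $\Omega(n^{k+1})$ trials and counterexamples in total.*

*Proof.* Give each $c\ne o$ an arbitrary polynomial $p_c(x)$ of degree at most $k$ as its behavior. Let $o$ compute the XOR of their previous signals. Enabling only $c$ at step 1 and only $o$ at step 2 gives the outcome $p_c(x_1)$.

A polynomial of degree at most $k$ can take arbitrary values on the inputs with at most $k$ ones. So the class has VC dimension at least $(n-1)\binom nk$. Learning a class of VC dimension $v$ requires $\Omega(v)$ membership and equivalence queries, even with arbitrary hypotheses (Maass and Turán, 1992). □

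Next, exact identification needs counterexamples, and Theorem 4 is close to optimal. The proof realizes a hidden-term construction (Angluin, 1988; Abasi *et al.*, 2014) in a system where every gate can be disabled.

**Theorem 6.** *Let $k\ge2$, $D\ge3$, $L=(k-1)(D-2)$ and $b=\lfloor(n-D+1)/L\rfloor\ge2$. Suppose that an algorithm identifies every cascade system of width $k$ and depth $D$ from trials alone, with probability at least $2/3$. Then it needs at least $\frac23b^L-1$ trials in the worst case, and it must be allowed to disable $L$ components at once.*

*Proof.* Take components $o=o_1,\dots,o_{D-1}$ and $L$ blocks of $b$ further components. Assign $k-1$ blocks to each index $i\le D-2$. Leave any remaining components unconnected. In each block, choose a secret *root*. The rules are as follows.

- A root fails if any other member of its block fails.
- The component $o_{D-1}$ fails if any non-root member of any block fails.
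- For $i\le D-2$, the component $o_i$ fails if $o_{i+1}$ and the $k-1$ roots assigned to $i$ all fail.

This system has width $k$ and depth $D$. The action succeeds in exactly two ways. Either $o_1,\dots,o_i$ and a whole block assigned to $i$ are enabled, for some $i$, or all the $o_i$ and all non-root block members are enabled.

Let $F_0$ describe the first way alone. It does not depend on the roots. The system differs from $F_0$ exactly when, apart from unconnected components, the disabled set is the set of roots.

Thus the $b^L$ systems are inequivalent, and a trial separates at most one of them from $F_0$. A trial with fewer than $L$ disabled components separates none. For fixed random choices, an algorithm with $Q$ trials is correct on at most $Q+1$ of the systems, and on at most one if it never disables $L$ components. Averaging over the random choices proves both claims. □

For fixed $k$ and $D$ this gives $\Omega(n^{(k-1)(D-2)})$ trials, against $O(n^{(k-1)D+1})$ in Theorem 4. For $k=b=2$ it gives $2^{\Omega(n)}$ trials, also when $o_{D-1}$ is replaced by a chain of two-input gates. These systems have only $L+1$ minimal activating sets. So the bound $O(|Results|\,n^2\log n)$ in Theorem 6 of Sadov *et al.* cannot hold in general, as Angluin's example already implies.

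Finally, three features of our setting cannot be dropped.

**Theorem 7.** *Assume that one-way functions exist. Then no randomized polynomial-time algorithm identifies all systems of fan-in at most nine from trials and counterexamples, under any one of the following changes.*

*(a) Signals take three values, and a disabled component emits a fixed one of them.*

*(b) The enabled set must be the same at every step of a trial.*

*(c) At most $n^{1-\varepsilon}$ components may be disabled at each step, for a fixed $\varepsilon>0$.*

*Proof.* One-way functions give a pseudorandom family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$. That is, no polynomial-time oracle algorithm distinguishes $f_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage (Goldreich *et al.*, 1986; Håstad *et al.*, 1999). Take circuits of fan-in two for the family, with gates $e_1,\dots,e_\ell$, where $\lambda\le\ell\le\mathrm{poly}(\lambda)$. The key sits in constant gates, and every gate has a path to the output $e_\ell$.

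In each case we build a system with two properties. The outcome of every permitted trial is computable from one value of $f_\kappa$, without the key. Also, for each $x$ there is a known schedule with everything enabled whose outcome reveals $f_\kappa(x)$.

These properties suffice. Given an oracle $f$, run the identification algorithm up to its time bound and answer its trials using $f$. Test each model that it proposes or outputs on $\lambda$ fresh random inputs $x$. Accept if the model passes, and otherwise return a counterexample. If $f=f_\kappa$, we accept with at least the algorithm's success probability. If $f$ is random, the test inputs are distinct and unqueried except with negligible probability, and each model then passes with probability $2^{-\lambda}$. This contradicts pseudorandomness.

*(a)* Let disabled gates emit a third value $\bot$, and let any gate that reads $\bot$ emit $\bot$. The action succeeds if $e_\ell=1$. This happens exactly when every gate is enabled and $f_\kappa(x)=1$.

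*(b)* A superscript $-$ denotes the signal at the previous step. Add a component $u$ with constant behavior 1. Change each $e_i$ to output 1 whenever $u^-=0$. Add components
$$a_1=e_1,\qquad a_i=a_{i-1}\wedge e_i,\qquad v=v^-\vee(a_\ell\wedge\neg u^-),\qquad o=v\wedge u^-\wedge e_\ell.$$
If $u$ or $o$ is disabled throughout, the outcome is 0. If any other component is disabled throughout, then $v$ stays 0 and the outcome is again 0. With everything enabled, $v$ is set at step 1. The outcome is then 0 for $T=1$ and $f_\kappa(x_T)$ for $T\ge2$.

*(c)* Let $q=\ell^{\lceil2/\varepsilon\rceil}$ and $R=1000q$. We use a layer of majority gates of the kind used by Pippenger (1985). It has $R$ inputs and $R$ gates, each taking the majority of nine wires. We require that, for every set of $s\le q$ inputs, at most $s/2$ gates have five or more wires in that set.

To see that such a layer exists, choose all wires independently and uniformly. For $1\le t\le q$, the probability that some $t$ gates each have at least five wires in a common set of $2t$ inputs is at most
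$$\binom Rt\binom R{2t}\left(2^9(2t/R)^5\right)^t\le\left(\mathrm e^3\,2^{12}(t/R)^2\right)^t<10^{-t}.$$
These probabilities sum to less than 1, so some wiring avoids all the events. Taking $t=\lceil s/2\rceil$ gives the required property.

Feed the outputs of $R$ copies of the circuit into a stack of $\lfloor\log_2q\rfloor+1$ such layers, ending in signals $y_1,\dots,y_R$. Add $a_1=\neg y_1$ and $a_i=a_{i-1}\wedge\neg y_i$, and let $o=a_R$. The system is memoryless and has $n=O(q\ell)$ components, so $n^{1-\varepsilon}\le q$ for large $\lambda$. Consider a trial that disables at most $q$ components.

- Let $f_\kappa(x)=0$. At most $q$ copies output 1. Each layer at least halves the number of ones, and disabling a majority gate does not make it output 1. So every $y_i$ is 0.
- Let $f_\kappa(x)=1$. By induction, the number of zeros in a layer is at most the number of disabled components in that layer, the earlier layers and the copies. This is at most $q<R$. So some $y_i$ is 1, and $a_R=0$.

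Hence the outcome is 1 exactly when $f_\kappa(x)=0$ and all the $a_i$ are enabled. □

Assumption 1 admits unbounded AND, NOR and XOR gates, but not unbounded OR gates. To see the obstacle, implement a CNF formula with one OR gate per clause and one AND gate. Disabling any gate forces failure, so trials reveal nothing beyond the values of the formula. Extending Theorem 1 to OR gates over literals would therefore learn CNF formulas in polynomial time from membership and equivalence queries. No such algorithm is known.

## 7 SUMMARY AND FUTURE WORK

We asked whether switching components off can yield a model sufficient for diagnosis at polynomial cost. It can, for deterministic synchronous systems with binary signals and bounded fan-in in which any components can be disabled at each step. The model is exact when counterexamples are available. Otherwise it is accurate under any given samplable distribution. It covers faults that act like disabling, and it need not reproduce the physical wiring.

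For monotone memoryless systems of bounded fan-in we gave a nearly quadratic bound on trials and counterexamples. We also showed that shallow systems of this kind need few simultaneous failures. For general systems, massive failure injection is unavoidable if one-way functions exist.

Three questions remain. The first is whether the factor $D$ in Theorem 1 can be removed. The second is whether a polynomial-time algorithm can achieve the nearly quadratic count of Theorem 2 for non-monotone systems of bounded fan-in. The third is whether efficient identification is possible when an injected fault inverts a signal instead of silencing it.
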